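# THE COST OF FREQUENCY BANDS IN SEMIDEFINITE FORMULATIONS OF ATOMIC DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semidefinite methods for atomic decomposition rest on an exact description of the convex hull of the matrices $aa^H$, where $a$ runs over the dictionary. We ask how large this description must be when the atoms are null vectors of a $p\times n$ pencil whose parameter lies in $k$ disjoint bands. Suppose the pencil has full row rank everywhere and its $\ell=n-p$ minimal indices are at least $k/3$. We prove that every semidefinite description, with any auxiliary variables, has total order at least $2p+1+(\ell-1)\lceil k/3\rceil$, wherever the bands lie. The constant $1/3$ is optimal. For $k$ divisible by six, and equal, equally spaced bands with sufficiently narrow gaps, we construct a description of order $2p+\ell(k/3+2)$, compared with the known order $2p+\ell k$. The lower bound also holds for the atomic norm when there are enough snapshots.

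*Index Terms*— Atomic norm, matrix pencil, multiband signals, semidefinite lift, Kalman–Yakubovich–Popov lemma.

## 1. INTRODUCTION

Gridless methods for sparse estimation solve problems of the form

$$\text{minimize}\quad f\Big(\sum_j a_jx_j^H\Big)+\sum_j\|x_j\|_2\qquad\text{subject to}\quad a_j\in\mathcal D, \tag{1}$$

where $f$ is convex, $\mathcal D\subset\mathbb C^n$ is an infinite dictionary, and $x_j\in\mathbb C^m$ holds the amplitudes in $m$ snapshots. Chao and Vandenberghe [1, 2] showed that (1) is equivalent to a semidefinite program (SDP) when $\mathcal D$ consists of the unit null vectors of a $p\times n$ pencil $\lambda G-F$, with $\lambda$ on a segment of a circle or line. Their proof describes the covariance matrices $\sum_j\theta_ja_ja_j^H$, $\theta_j\ge0$, by two matrix inequalities of total order $n+p$.

Prior information often involves several bands. The usual treatment assigns one matrix variable to each band [1, §3.1], [3, 4], so $k$ bands require order $k(n+p)$. The multi-interval Kalman–Yakubovich–Popov (KYP) lemma of Pipeleers, Iwasaki and Hara [5] leads to the much smaller order $2p+\ell k$, where $\ell=n-p$. It is natural to ask whether the term in $k$ is needed.

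The standard lower bounds do not answer this question. Counting a chain of faces [6], obtained by prescribing zeros at a band edge, gives $n+p$ for every $k$. Averkov's bound [7] concerns the largest block of a description. The bounds for polygons in [8, 9] grow like $\sqrt{\log k/\log\log k}$ in general and like $k^{1/4}$ for generic vertices.

We show that a term linear in $k$ is unavoidable when $\ell\ge2$ and the minimal indices are at least $k/3$. The best coefficient valid for all arrangements of the bands is $1/3$. Section 2.1 defines the dictionary and the size of a formulation. Section 2.2 proves the lower bound, together with superlinear bounds for larger $k$. Section 2.3 gives a formulation that attains the coefficient $1/3$. Section 3 contains two examples, and Section 4 states what remains open.

## 2. SIZE OF SEMIDEFINITE FORMULATIONS

### 2.1. Dictionary

Let $\mathcal C$ be a union of $k\ge1$ disjoint closed segments (*bands*) of a circle or line. No band is a single point or the whole circle or line. Let $F,G\in\mathbb C^{p\times n}$, and assume that $\lambda G-F$ has rank $p$ for all $\lambda$, including $\infty$. Define

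$$\mathcal D=\{a\mid \|a\|_2=1,\ (\lambda G-F)a=0\text{ for some }\lambda\in\mathcal C\}.$$

By the Kronecker canonical form [10], the nullspace is the range of

$$E(\lambda)=T\,\mathbf{diag}\big((1,\lambda,\dots,\lambda^{d_1})^T,\dots,(1,\lambda,\dots,\lambda^{d_\ell})^T\big),$$

with $T$ invertible. The *minimal indices* $d_i$ have sum $p$. We assume throughout that $1\le d_1\le\dots\le d_\ell$. For $F=[A\ \ B]$ and $G=[I\ \ 0]$, they are the controllability indices of $(A,B)$. A basic example, with all $d_i=d$ and $\mathcal C$ on the unit circle, is the dictionary of vector exponentials

$$a=(d+1)^{-1/2}(1,\lambda,\dots,\lambda^d)\otimes c,\qquad c\in\mathbb C^\ell,\quad\|c\|_2=1. \tag{2}$$

We study the covariance set and the unit ball of the atomic norm in (1):

$$\mathcal K=\operatorname{conv}\{aa^H\mid a\in\mathcal D\},\qquad \mathcal B_m=\operatorname{conv}\{ax^H\mid a\in\mathcal D,\ x\in\mathbb C^m,\ \|x\|_2=1\}.$$

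The *size* of a convex set is the least $N$ for which it is an affine image of an affine slice of $\mathbf H^N_+$, the cone of Hermitian positive semidefinite matrices of order $N$. Several inequalities count by the sum of their orders. An SDP for the atomic norm gives such a description of $\mathcal B_m$ when its cost is fixed at one, and the converse follows by homogenizing.

If $m\ge n$, the face of $\mathcal B_m$ exposed by $[I\ \ 0]$ is a copy of $\mathcal K$. For (2) it suffices that $m\ge\ell$. To see this, choose $Q$ with $Q^Ha=(c,0)$. The exposed face is $\{XQ\mid X\in\mathcal K\}$, and the first block column determines the block Toeplitz matrix $X$. In both cases,

$$\operatorname{size}(\mathcal B_m)\ge\operatorname{size}(\mathcal K). \tag{3}$$

A Möbius transformation preserves the minimal indices. Unless stated otherwise, we therefore write $x$ for $\lambda$ and take

$$\mathcal C=[\alpha_1,\beta_1]\cup\dots\cup[\alpha_k,\beta_k]\subset\mathbb R,\qquad\alpha_1<\beta_1<\dots<\alpha_k<\beta_k.$$

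Through $P=E^H\Theta E$, the nonnegative affine functions $\operatorname{tr}(\Theta X)$ on $\mathcal K$ correspond to the cone

$$\mathcal P(d_1,\dots,d_\ell)=\{\text{Hermitian matrix polynomials }P\mid\deg P_{ij}\le d_i+d_j,\ P(x)\succeq0\text{ on }\mathcal C\}.$$

We use the factorization theorem of [8]. It states that a convex body has size at most $N$ exactly when the pairing between its extreme points and its nonnegative affine functions factors through $\mathbf H^N_+$. In particular, a body and its polar have equal size. For $\mathcal K$ the factorization reads

$$\xi^HP(x)\xi=\operatorname{tr}\big(A(x,\xi)B_P\big),\qquad A(x,\xi),\,B_P\in\mathbf H^N_+, \tag{4}$$

for $x\in\mathcal C$, $\xi\in\mathbb C^\ell$ and $P\in\mathcal P$. With $a=E(x)\xi$, the matrix $A(x,\xi)/\|a\|^2$ can be any point of the slice above $aa^H/\|a\|^2$. Choosing the point of least norm makes $A$ semialgebraic.

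### 2.2. Main result

For $\tau\ge1$, let $\psi(\tau)$ be the solution $u\ge0$ of $(u+1)^{u^2+3}=\tau$, and set $\psi(\tau)=0$ for $\tau<1$. Thus $\psi(\tau)\sim\sqrt{2\log\tau/\log\log\tau}$.

**Theorem 2.1** *Under the assumptions of §2.1,*

$$\operatorname{size}(\mathcal K)\ \ge\ 2d_1+1+\sum_{i=2}^{\ell}\gamma(d_i),$$

*where*

$$\gamma(d)=\max\Big\{\min\{2d+\lceil k/3\rceil,\,3d\},\ \ d\,\psi(k/d)\Big\}.$$

*For almost every choice of the band edges, $\gamma(d)$ can also be replaced by $(2kd^3/3)^{1/4}$. The same bounds hold for $\mathcal B_m$ if $m\ge n$, or if $m\ge\ell$ and the dictionary is (2).*

When $d_2,\dots,d_\ell\ge k/3$, the theorem gives

$$\operatorname{size}(\mathcal K)\ge 2p+1+(\ell-1)\lceil k/3\rceil. \tag{5}$$

For $k=1$ this equals $n+p$, so the description in [1, Lemma 2.1] has the least possible size.

The proof uses two lemmas. Consider functions from $\mathcal C$ to a fixed complex Euclidean space, and identify two functions if they differ at finitely many points. These functions form a torsion-free $\mathbb C[x]$-module. A finite-dimensional subspace $\mathcal V$ *represents the quadratics* if every $g\in\mathcal P(1)$ can be written as

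$$g(x)=\sum_j\|v_j(x)\|^2,\qquad v_j\in\mathcal V. \tag{6}$$

Write $\mathcal V_d=\mathcal V+x\mathcal V+\dots+x^{d-1}\mathcal V$. The first lemma extracts this shift structure from an arbitrary formulation. It borrows the local analysis of semialgebraic sums of squares from Scheiderer [11] and a maximal-rank argument from Flanders [12].

**Lemma 2.1** *If $\mathcal K$ has size $N$, there is a space $\mathcal V$ that represents the quadratics and satisfies*

$$N\ge2(d_1-1)+\dim\mathcal V+\sum_{i=2}^\ell\dim\mathcal V_{d_i}.$$

*Proof.* We first reduce $d_1$ to one. For $0\le j\le2d_1-2$, let $\mathcal R_j$ be the sum of the ranges of the matrices $B_P$ in (4) for which $(x-\alpha_1)^j$ divides $P_{11}$. These spaces decrease strictly. Indeed, if $\mathcal R_{j+1}=\mathcal R_j$, then (4) bounds $(x-\alpha_1)^j$ on $\mathcal C$ by a polynomial divisible by $(x-\alpha_1)^{j+1}$, which is impossible.

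The last space therefore has dimension at most $N'=N-2(d_1-1)$. Compress (4) to this space, and apply it to $JPJ$, where $J=\mathbf{diag}((x-\alpha_1)^{d_1-1},1,\dots,1)$. This gives a semialgebraic factorization of order at most $N'$ for $\mathcal P(1,d_2,\dots,d_\ell)$, valid for $x\ne\alpha_1$. We again call its first factor $A$. If $\ell=1$, the functions $A(x,1)^{1/2}w$, with $w$ constant, form the required space. Assume from now on that $\ell\ge2$.

Take $\xi=(y,y_\ell)$, with $y\in\mathbb R^{\ell-1}$ and $y_\ell=1$. For $g\in\mathcal P(1)$ and real polynomials $q_i$ of degree less than $d_i$, the function

$$\Phi(x,y)=g(x)\Big(y_1-\sum_{i=2}^\ell q_i(x)y_i\Big)^2 \tag{7}$$

has the form $\xi^HP(x)\xi$ with $P\in\mathcal P(1,d_2,\dots,d_\ell)$. Hence it is a sum of $N'$ squared norms of functions in the space $\mathcal E=\{A(x,\xi)^{1/2}w\}$, and $\dim\mathcal E\le N'$.

The map $A^{1/2}$ is continuously differentiable outside a semialgebraic set of dimension less than $\ell$. For some $y^0$, it is therefore differentiable at $(x,y^0)$ for all but finitely many $x$. Discard those $x$. Since $d_\ell$ is the largest index, the family (7) is invariant under translations of $y$, so we may assume $y^0=0$.

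Write $\mathcal E=\mathcal E'\oplus\mathcal E''$, where $\mathcal E'$ consists of the functions that vanish for $y=0$. Let $\Phi_\epsilon$ be (7) with $q_\ell$ replaced by $\epsilon q_\ell$. Then $\Phi_\epsilon(x,\epsilon y)=\epsilon^2\Phi(x,y)$.

As $\epsilon\to0$, the function $\Phi_\epsilon$ is pointwise bounded, and $\Phi_\epsilon(x,0)=O(\epsilon^2)$. By finite dimensionality, each function in its sum of squares has the form $u'_\epsilon+\epsilon u''_\epsilon$, with $u'_\epsilon\in\mathcal E'$ and $u''_\epsilon\in\mathcal E''$ bounded. Evaluate at $(x,\epsilon y)$, divide by $\epsilon$, and pass to a convergent subsequence. We obtain

$$\Phi(x,y)=\sum_j\Big\|\sum_{i=1}^\ell y_iu_i^j(x)\Big\|^2,\qquad u^j\in\mathcal U, \tag{8}$$

where

$$\mathcal U=\{(\partial_{y_1}u',\dots,\partial_{y_{\ell-1}}u',u'')|_{y=0}\mid u'\in\mathcal E',\ u''\in\mathcal E''\}.$$

The space $\mathcal U$ does not depend on $g$ or $q$, and $\dim\mathcal U\le N'$.

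Define $L_qu=(u_i+q_iu_1)_{i=2}^\ell$ for $u\in\mathcal U$. Setting $y_1=\sum_{i\ge2}q_i(x)y_i$ in (8) shows that $L_qu^j=0$. The coefficient of $y_1^2$ gives $g=\sum_j\|u_1^j\|^2$. For every $q$, the space $\mathcal V=\{u_1\mid u\in\ker L_q\}$ therefore represents the quadratics. It is isomorphic to $\ker L_q$.

Choose $q$ so that $L_q$ has maximal rank. For $u\in\ker L_q$ and any other admissible $\tilde q$, we have $L_{q+\epsilon\tilde q}u=\epsilon(\tilde q_iu_1)_i$. The vector $(\tilde q_iu_1)_i$ must lie in the range of $L_q$, because otherwise the rank would increase for small $\epsilon\neq0$. Thus the range contains $\mathcal V_{d_2}\times\dots\times\mathcal V_{d_\ell}$. Adding the dimensions of the kernel and the range proves the lemma. $\square$

**Lemma 2.2** *If $\mathcal V$ represents the quadratics, then $\dim\mathcal V_d\ge\gamma(d)$ for all $d\ge1$. If the $2k$ band edges are algebraically independent over $\mathbb Q$, then also $\dim\mathcal V_d\ge(2kd^3/3)^{1/4}$.*

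*Proof.* After shrinking $\mathcal V$, we may assume it is spanned by the functions that occur in representations (6).

The pencil $v\mapsto(x-\lambda)v$ from $\mathcal V_d$ to $\mathcal V_{d+1}$ is injective for all $\lambda$, including $\infty$, and the ranges of its two coefficients span $\mathcal V_{d+1}$. Its Kronecker form provides functions $u_1,\dots,u_r$ and integers $e_i\ge0$ with the following property: the $x^ju_i$ form a basis of $\mathcal V_d$ when $0\le j\le e_i$, and a basis of $\mathcal V_{d+1}$ when $0\le j\le e_i+1$.

Let $\hat v\in\mathbb C[x]^r$ denote the coordinates of $v$, so that $v=\sum_i\hat v_iu_i$. On $\mathcal V_d$, taking coordinates commutes with multiplication by $x$. For $v\in\mathcal V$, it follows that

$$\deg\hat v_i\le b_i:=e_i-d+1.$$

The vectors $\hat v$ with $v\in\mathcal V$ generate $\mathbb C[x]^r$, because each $u_i$ lies in $\mathcal V_d$. Hence $b_i\ge0$, and the values $\hat v(x)$ span $\mathbb C^r$ at every $x$. With $b=\sum_ib_i$,

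$$h:=\dim\mathcal V_d=rd+b. \tag{9}$$

Let $H(x)\succeq0$ be the Gram matrix of $u_1(x),\dots,u_r(x)$. Each representation (6) gives a pair $(g,S)$, where $S=\sum_j\hat v_j\hat v_j^H$. This matrix polynomial is positive semidefinite on all of $\mathbb R$. It satisfies $\deg S_{ij}\le b_i+b_j$, and $\operatorname{tr}(HS)=g$ on $\mathcal C$, apart from finitely many points.

Sums of pairs are pairs. Add finitely many pairs whose functions $v_j$ span $\mathcal V$, and a large multiple of a pair for $1+x^2$. The result is a pair $(g_0,S_0)$ with $g_0>0$ and $S_0\succ0$ on $\mathbb R$. Consider the matrices

$$K=g_0S-gS_0, \tag{10}$$

with $(g,S)$ ranging over all pairs. They have two properties.

* For every real $x\notin\mathcal C$, some $K(x)$ is positive definite. Indeed, some $g\in\mathcal P(1)$ has $g(x)<0$.
* Apart from finitely many $x\in\mathcal C$, each $K(x)$ is orthogonal to $H(x)$. Here $H(x)\ne0$, because $\operatorname{tr}(HS_0)=g_0$.

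Choose $K_1,\dots,K_t$ from this family as a basis of its span over $\mathbb R(x)$. Then $1\le t\le r^2-1$, so $r\ge2$. With finitely many exceptions,

$$x\notin\mathcal C\quad\Longleftrightarrow\quad\sum_jy_jK_j(x)\succ0\ \text{ for some }y\in\mathbb R^t. \tag{11}$$

*The case $r=2$.* The determinant is a quadratic form of signature $(1,3)$ on the Hermitian matrices of order two. Let $\Gamma(x)$ be the Gram determinant of $K_1(x),\dots,K_t(x)$ for this form. By (11), with finitely many exceptions, the form is negative semidefinite on their span when $x\in\mathcal C$, and has signature $(1,t-1)$ when $x\notin\mathcal C$. Thus $(-1)^t\Gamma$ is nonnegative on $\mathcal C$ and negative at almost all other points. It is a nonzero polynomial that vanishes at all $2k$ edges.

We next lower the degrees in (10). Choose $x_0\in\mathcal C$ with $\Gamma(x_0)\ne0$, and a pair $(g,S)$ with $g=(x-x_0)^2$. The matrices $K_j(x_0)$ are independent, so their span contains the value at $x_0$ of every matrix (10). In particular it contains $S(x_0)\succeq0$. The determinant is negative definite on this span, so $S(x_0)=0$. Since $S\succeq0$ on $\mathbb R$, we get $S=(x-x_0)^2S_*$, where $S_*$ is polynomial and $\operatorname{tr}(HS_*)=1$.

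Now use the family $S-gS_*$, over all pairs $(g,S)$. It is orthogonal to $H$, and its span contains (10), because

$$g_0S-gS_0=g_0(S-gS_*)-g(S_0-g_0S_*).$$

A basis chosen from the new family therefore also satisfies (11), and its Gram determinant is again nonzero with $2k$ roots. The $(i,j)$ entries now have degree at most $b_i+b_j$. Each Gram entry has degree at most $2b$, and the basis has at most three elements. Hence $2k\le6b$, and (9) gives $h\ge2d+\lceil k/3\rceil$.

If $r\ge3$, then (9) gives $h\ge3d$. This proves the first bound in $\gamma$.

*Arbitrary $r$.* Return to the basis from (10), and let $Q(x,y)=\det\sum_jy_jK_j(x)$. This polynomial has degree at most $2b+2r$ in $x$ and at most $r$ in $y$. The set where $\sum_jy_jK_j(x)\succ0$ is a union of components of $\{Q\ne0\}$. By (11), there are at least $k$ such components.

Write $z=(x,y)$. For any $z_0$, the function $\log|Q(z)|-\|z-z_0\|^2/2$ attains a maximum on each component. By Sard's theorem, we can choose $z_0$ so that these maxima are nondegenerate solutions of $\nabla Q=(z-z_0)Q$. The multihomogeneous Bézout bound [13] states that $t+1$ equations of degrees at most $D_1$ in $x$ and $D_2$ in $y$ have at most $(t+1)D_1D_2^t$ isolated solutions. Therefore

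$$k\le r^2(2b+2r+1)(r+1)^{r^2-1}.$$

Put $u=h/d$. Since $2\le r\le u$ and $2b+2r+1\le3h$, we obtain $k/d\le(u+1)^{u^2+3}$. This is the second bound in $\gamma$.

*Independent edges.* By (11) and quantifier elimination, every edge is algebraic over the field generated by the real and imaginary parts of the coefficients of $K_1,\dots,K_t$. These matrices are specified by at most $t(2rb+3r^2)\le3r^3h\le3h^4/d^3$ real numbers. If the edges are algebraically independent, this count is at least $2k$. $\square$

*Proof of Theorem 2.1.* Lemma 2.2 with $d=1$ gives $\dim\mathcal V\ge3$. Substitute this and the bounds for $\dim\mathcal V_{d_i}$ in Lemma 2.1. Almost every choice of edges is algebraically independent. The statement about $\mathcal B_m$ follows from (3). $\square$

### 2.3. A formulation with coefficient one third

The number three in (5) is the dimension of a hyperplane in the Hermitian matrices of order two. The next theorem shows that all three directions can be used, each to exclude one third of the gaps.

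**Theorem 2.2** *Let $k$ be divisible by six. There is a $\delta_0\in(0,1)$, depending only on $k$, such that for $0<\delta<\delta_0$, the bands*

$$\mathcal C=\{e^{\mathrm i\omega}\mid|\sin(k\omega/2)|\ge\delta\}, \tag{12}$$

*and every pencil in §2.1,*

$$\operatorname{size}(\mathcal K)\le2p+\ell(k/3+2),\qquad\operatorname{size}(\mathcal B_m)\le2p+\ell(k/3+2)+2m.$$

Taking $k$ and $\ell$ large, with all $d_i\ge k/3$, shows that no larger constant can replace $1/3$ in (5).

We start from the formulation of size $2p+\ell k$, which is valid for arbitrary bands. The following lemma is essentially a polynomial form of the result in [5], and we claim no novelty for it. We include a proof because we need its exact degrees. Let

$$\pi_0=\prod_j(x-\alpha_j),\qquad\pi_1=-\prod_j(x-\beta_j),\qquad\Delta=\pi_0\pi_1.$$

**Lemma 2.3** *There is a positive polynomial $w$ of degree $2k-2$, depending only on $\mathcal C$, such that every $P\in\mathcal P(d_1,\dots,d_\ell)$ satisfies*

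$$wP=M_0^HM_0+\Delta M_1^HM_1. \tag{13}$$

*Here $M_0$ and $M_1$ are matrix polynomials whose $i$th columns have degrees at most $d_i+k-1$ and $d_i-1$, respectively.*

*Proof.* We have $\pi_1/\pi_0=-1+\sum_jc_j/(x-\alpha_j)$, with $c_j>0$. Set $q_j=\sqrt{c_j}\,\pi_0/(x-\alpha_j)$ and $w=\sum_jq_j^2$. Then

$$\pi_0(x)\pi_1(y)-\pi_1(x)\pi_0(y)=(x-y)\sum_jq_j(x)q_j(y). \tag{14}$$

The right-hand sides of (13) form a closed convex cone, since such a sum vanishes only when both Gram matrices vanish. It suffices to show that $\Lambda(wP)\ge0$ for every linear functional $\Lambda$ that is nonnegative on this cone.

Let $X\succeq0$ be the matrix of the form $\Lambda(v^Hu)$ on row vectors with $\deg u_i\le d_i+k-1$. Let $\tilde F,\tilde G$ represent multiplication by $\pi_0,\pi_1$ on rows with $\deg u_i\le d_i-1$. Then $\tilde FX\tilde G^H=\tilde GX\tilde F^H\succeq0$. Under these conditions, [1, Lemma 2.1] for the segment $[0,\infty]$ states that $X$ is a sum of matrices $ee^H$, where $\nu\tilde Fe=\mu\tilde Ge$ for some $\mu,\nu\ge0$, not both zero.

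As a functional on row vectors, each $e$ annihilates the multiples of $\nu\pi_0-\mu\pi_1$. This polynomial has degree $k$ and one root $x_j$ in each band. The functional therefore has the form $u\mapsto\sum_ju(x_j)\xi_j$.

For rows $u,v$ with entry degrees at most $d_i$, expand $\Lambda(wv^Hu)=\sum_j\Lambda((q_jv)^H(q_ju))$. By (14), the terms involving two different roots cancel. By linearity,

$$\Lambda(wP)=\sum_e\sum_jw(x_j)\,\xi_j^HP(x_j)\xi_j\ge0.\qquad\square$$

*Proof of Theorem 2.2.* We now use the variable $z=e^{\mathrm i\omega}$ and the notation $R^*(z)=R(1/\bar z)^H$. The entry $P_{ij}$ of a matrix in $\mathcal P$ contains the powers $z^{-d_i},\dots,z^{d_j}$.

*A normal form for $P$.* Transfer (13) to the circle. The multiplier $w$ becomes a positive trigonometric polynomial of degree less than $k$. Up to a positive factor, $\Delta$ becomes $|\vartheta|^2-\delta^2$, where $\vartheta=(1-z^k)/2$. Rotations of $w$ by multiples of $2\pi/k$ are also valid multipliers, and their sum is constant. We may therefore take $w=1$. Then

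$$\tilde M^*\tilde M=P+\delta^2M_1^*M_1,\qquad\tilde M=\begin{bmatrix}M_0\\\vartheta M_1\end{bmatrix}. \tag{15}$$

We reduce the degree of $\tilde M$ as in the factorization of paraunitary filter banks [14]. Suppose its column degrees are at most $d_j+t$, with $t\ge1$. The $(i,j)$ entry of (15) has no term $z^{d_j+t}$. So the coefficient of $z^{d_j+t}$ in column $j$ is orthogonal to every column of $\tilde M(0)$. Let $\Pi_t$ project onto the span of these coefficients. Left multiplication by $I-\Pi_t+z^{-1}\Pi_t$ keeps the matrix polynomial, preserves $\tilde M^*\tilde M$, and lowers $t$ by one.

After $k-1$ steps, $\tilde M=UM$. Here $M$ has column degrees at most $d_j$, and $U$ is a polynomial of degree less than $k$ that is unitary on the circle. Put $\Pi=U^*\mathbf{diag}(0,I)U$. This is an orthogonal projection on the circle, and

$$P=M^*DM,\qquad D=I-\frac{\delta^2}{|\vartheta|^2}\Pi,\qquad\Pi(z)M(z)=0\ \text{ when }z^k=1. \tag{16}$$

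*Three directions.* Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, and let $\epsilon=\delta/3$. Define

$$s_j=\sin\Big(\frac{k\omega}6+\frac{\pi j}3\Big),\qquad\Upsilon=\sum_{j=1}^3\frac{\epsilon}{s_j}\sigma_j,\qquad H=\frac{I+\Upsilon}2,\qquad K_j=\epsilon I-s_j\sigma_j.$$

Each $s_j$ is a Laurent polynomial of degree $k/6$. Their zeros are simple and partition the $k$th roots of unity. The identity $\sum_js_j^{-2}=9/|\vartheta|^2$ gives $\Upsilon^2=(\delta^2/|\vartheta|^2)I$. Thus $H\succeq0$ on $\mathcal C$. Also $\operatorname{tr}H=1$ and $\operatorname{tr}(HK_j)=0$. Define a linear map $\eta$ by $\eta(Z\otimes C)=\operatorname{tr}(HZ)\,C$.

We will find Hermitian Laurent polynomials $P_1,P_2,P_3$, with the same degree bounds as $P$, such that

$$S=I\otimes P+\sum_jK_j\otimes P_j\succeq0\quad\text{on the whole circle}. \tag{17}$$

Let $L=(L_1,L_2,L_3)$ be bounded holomorphic matrix functions on the annulus $1/2<|z|<2$. Set

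$$\Xi=\sum_j\big(K_j\otimes L_j-\epsilon I\otimes(\Pi L_j+L_j\Pi)\big),\qquad\hat S=(I-\Upsilon\otimes\Pi)(I-\Xi)(I-\Upsilon\otimes\Pi).$$

We claim that $\eta(\hat S)=D$ for every $L$. Direct expansion gives $\eta((I-\Upsilon\otimes\Pi)^2)=D$. To treat the term containing $\Xi$, split $L_j$ into four blocks using $I-\Pi$ and $\Pi$. Their $2\times2$ coefficients are

$$K_j,\qquad-s_j(I-\Upsilon)\sigma_j,\qquad-s_j\sigma_j(I-\Upsilon),\qquad-(I-\Upsilon)(\epsilon I+s_j\sigma_j)(I-\Upsilon).$$

Each has zero inner product with $H$. For the last three, this holds because $H(I-\Upsilon)$ is a multiple of $I$, while $\operatorname{tr}\sigma_j=0$ and $\operatorname{tr}((\epsilon I+s_j\sigma_j)(I-\Upsilon))=0$. This proves the claim.

Write $\operatorname{tr}_1$ for the trace over the first factor. Expansion in the Pauli basis now gives

$$\hat S=I\otimes D+\sum_jK_j\otimes R_j,\qquad R_j=-\frac{\operatorname{tr}_1((\sigma_j\otimes I)\hat S)}{2s_j}. \tag{18}$$

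*Choice of $L$.* We use the supremum of the spectral norm on the annulus. Holding $\Pi$ fixed and expanding in $\epsilon$ gives

$$R_j=-L_j+\epsilon N_j(L),$$

where $N_j$ is affine in $L$ and $\vartheta^3N_j(L)$ is holomorphic. The matrix $\Pi$ has Laurent degree less than $k$ and norm at most one on the circle, so its norm on the annulus is bounded in terms of $k$. For $\epsilon\le1$, both $\|\vartheta^3N_j(0)\|$ and the Lipschitz constant of $\vartheta^3N_j$ are therefore bounded in terms of $k$ alone.

Let $\operatorname{reg}$ subtract the principal parts at the $k$th roots of unity. Cauchy's estimates and the maximum principle give $\|\operatorname{reg}N\|\le c_k\|\vartheta^3N\|$, independently of the matrix dimensions. For $\epsilon$ below a threshold depending only on $k$, the map

$$L\mapsto\big(\epsilon\operatorname{reg}N_j(L)\big)_{j=1}^3$$

is a contraction. Its fixed point has norm $O_k(\epsilon)$. Decreasing the threshold ensures that $\|\Xi\|<1$ on the circle.

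At this fixed point, each $R_j$ is the sum of its principal parts. It is rational, has poles only at the $k$th roots of unity, and is finite at $0$ and $\infty$. These properties persist when $L_j$ is replaced by $(L_j+L_j^*)/2$, which replaces $\Xi$, $\hat S$ and $R_j$ by their Hermitian parts. After this replacement, $\hat S\succeq0$ on the circle away from its poles.

Put $P_j=M^*R_jM$ and $S=(I\otimes M)^*\hat S(I\otimes M)$. By (16), the product $(I-\Upsilon\otimes\Pi)(I\otimes M)$ has no poles on the circle, so neither does $S$. The matrices $K_1,K_2,K_3$ are independent at every point of the circle, so (18) shows that the $P_j$ have no poles there either. Since $R_j$ is finite at $0$ and $\infty$, they have the required degrees. This proves (17).

*Size.* By the matrix Fejér–Riesz theorem (the dual form of [1, Lemma 2.1] on the circle), $S=Z^*Z$ for a matrix polynomial $Z$. Its column degrees are at most $d_i+k/6$, with each $i$ occurring twice. Its Gram matrix has order

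$$N=2\sum_i(d_i+k/6+1)=2p+\ell(k/3+2).$$

Since $P=\eta(S)$ and $H\succeq0$ on $\mathcal C$, this is a factorization (4) of order $N$.

Finally, $Y$ belongs to the polar of $\mathcal B_m$ exactly when $E^*(I-YY^H)E\in\mathcal P$. Let $S_B$ denote the Laurent polynomial with Gram matrix $B$. There is an $N\times2m$ matrix $C_Y$, linear in $Y$, with $S_{C_YC_Y^H}=I\otimes E^*YY^HE$. The polar is therefore described by

$$\eta(S_B)=E^*E,\qquad\begin{bmatrix}B&C_Y\\C_Y^H&I\end{bmatrix}\succeq0.$$

This description has order $N+2m$. $\square$

## 3. EXAMPLES

### 3.1. Complex exponentials with periodic notches

Take $\ell=1$ in (2), with $k$ and $\mathcal C$ as in Theorem 2.2. The set $\mathcal K$ consists of the $n\times n$ Toeplitz matrices $X_{ij}=\operatorname{tr}T_{i-j}$ of trace one, where the $2\times2$ matrices $T_t=T_{-t}^H$ satisfy

$$[T_{i-j}]_{i,j=0}^{n-1+k/6}\succeq0,$$

$$\frac{2\mathrm i\delta}3\operatorname{tr}T_t=\operatorname{tr}\Big(\sigma_j\big(e^{\mathrm i\pi j/3}T_{t+k/6}-e^{-\mathrm i\pi j/3}T_{t-k/6}\big)\Big),\qquad|t|<n,\quad j=1,2,3.$$

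Indeed, a positive measure $\mu$ on $\mathcal C$ gives the solution $T_t=\int z^tH\,d\mu$. Conversely, pairing a feasible solution with (17) shows that $X$ satisfies every linear inequality valid on $\mathcal K$.

The single matrix inequality has order $2n+k/3$. Lemma 2.3 gives $2n+k-2$, and one variable per band gives $k(2n-1)$.

### 3.2. Vector exponentials

Consider any sequence of dictionaries (2) with $\ell\ge2$, so that $n=\ell(d+1)$. For arbitrary bands, Theorem 2.1 and Lemma 2.3 give

$$\frac n4\,\psi(k/d)\le\operatorname{size}(\mathcal K)\le\ell(2d+k).$$

Hence **$\mathcal K$ has descriptions of size $O(n)$ if and only if $k=O(d)$**. No symmetry or special placement of the bands changes this threshold.

For a numerical illustration, take $50$ samples of a four-channel signal, so that $d=49$ and $\ell=4$, and let $k=120$.

| Description of $\mathcal K$ | Order |
|---|---:|
| One variable per band | 47,520 |
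| Lemma 2.3, any bands | 872 |
| Theorem 2.2, bands (12) with small $\delta$ | 560 |
| Lower bound, any bands | 513 |

## 4. CONCLUSION

For pencils as in §2.1 with minimal indices at least $k/3$, each nullspace dimension after the first costs at least $k/3$ rows beyond $2p$, and the constant is optimal. The proof works because an arbitrary semidefinite description must contain the shift structure of Lemma 2.1.

Two questions remain open. For $\ell=1$, Theorem 2.1 gives only $2n-1$, so it does not determine the dependence on $k$ for scalar exponentials. Also, Theorem 2.2 requires equally spaced bands with narrow gaps. For other bands, we know only that the coefficient lies between $1/3$ and $1$.
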